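# Monotone and Complete: All Polynomial Invariants of Unguarded Solvable Programs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyphert and Kincaid gave a monotone analysis for polynomial programs. It is guaranteed to find all polynomial invariants of a loop whose body is a single solvable map. This paper extends that guarantee to arbitrary control flow while keeping monotonicity. For each fixed $d$, we construct a computable analysis of control-flow graphs labelled by polynomial equations. It is sound over the complex numbers and monotone on all such programs. It is complete for every unguarded program whose updates are solvable maps of degree at most $d$ for a common partition of the variables. The degree of the invariants is not bounded, and $d=1$ already covers all affine programs. The result is a computability theorem, with no complexity bound.

## 1 Introduction

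Generators of polynomial invariants offer two kinds of guarantee. A *complete* method returns every polynomial invariant, but accepts only restricted inputs, such as solvable loops [Rodríguez-Carbonell and Kapur 2007; Kovács 2008] or affine programs [Hrushovski et al. 2018]. A *monotone* method accepts general programs, and promises that removing behaviors from a program never causes an invariant to be lost.

Cyphert and Kincaid [2024] combined the two. They proved that every transition ideal has a best solvable abstraction, called its reflection, and that all invariants of the reflection can be computed. Their analysis is therefore monotone, and it is complete for a loop that iterates one solvable map. As they point out, this guarantee covers neither multi-path loops nor affine programs. Can a monotone analysis be complete for these too?

The obstacle is the guards. An abstraction that keeps several guarded branches cannot be analyzed exactly, since invariants of affine programs with equality guards are undecidable [Müller-Olm and Seidl 2004]. A guard can be removed in infinitely many ways, and an analysis that is both monotone and complete must match the precision of all of them.

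We show that this is possible. Call a program *$d$-solvable* if it has no guards and its updates are solvable maps of degree at most $d$, with rational coefficients, for one partition of the variables. Nondeterministic assignments, a precondition given by polynomial equations, and any control-flow graph are allowed.

**Theorem 1.1.** *For every $d\ge1$ there is a computable analysis of control-flow graphs labelled by transition ideals that is sound over $\mathbb C$, monotone, and complete for every $d$-solvable program.*

The contributions are as follows.

1. For any program, we compute sound invariants that imply those of *all* its $d$-solvable abstractions of bounded size (Theorem 6.1).
   - The main tool is a *separator*, which interpolates between a possibly undecidable relation and an infinite family of over-approximations.
2. We make this computation monotone (Theorem 6.2), which proves Theorem 1.1.
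3. We obtain a monotone loop summarization operator that is strictly more precise than Cyphert and Kincaid's and complete for $d$-solvable multi-path loops (Corollary 6.3).

These results have limits. Our soundness is for ordinary arithmetic, whereas Cyphert and Kincaid prove soundness in the weaker theory LIRR. Completeness for nested loops requires analyzing the whole graph at once. The parameter $d$ is fixed in advance, and Section 6.4 shows what removing it would entail. We give no implementation.

Section 2 explains the method on an example, and Section 3 gives background. Section 4 develops separators, and Section 5 applies them to matrix monoids. Section 6 constructs the analysis, and Section 7 discusses related work.

## 2 Overview

Consider the following loop.

```
while (*) {
  if (*) { assume(z == 0); x = 2*x + z; y = 8*y; }
  else   { x = 3*x; y = 27*y; z = z + 1; }
}
```

Its initial and final values satisfy $(x')^3y=x^3y'$.

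Solvable reflections miss this invariant, whatever the degree of the simulation. To see this, call the two branches $\alpha$ and $\beta$. A simulation $s$ into a deterministic system satisfies $s\circ\beta^j\circ\alpha=s\circ\beta^{j+1}$ on the plane $z=0$. For a component $\sum x^ay^bc_{ab}(z)$ of $s$, this says
$$2^{a+3b}c_{ab}(j)=3^{a+3b}c_{ab}(j+1)\qquad\text{for all }j\ge0 .$$
Hence $s$ is constant. Deleting the `assume` statement does not help either, because the invariant then becomes false.

However, on its guard the first branch agrees with every map
$$(x,y,z)\mapsto(2x+c_1z,\ 8y+c_2z,\ c_3z).$$
Each rational choice of $(c_1,c_2,c_3)$ gives an affine loop with more behaviors than ours. Any monotone analysis that is complete for affine loops must therefore report the invariants of all these loops. The choice $c_1=c_2=0$ gives the one we want.

Such families are hard to handle because their useful members can be scattered. The map $\mathrm{diag}(2,c)$ has no invariant for most $c$, but has one of degree $j+1$ when $c=2^j$. Thus neither a generic parameter nor a degree bound suffices. Our method has four steps.

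1. **Linearize.** Every abstraction becomes a monoid of matrices of bounded dimension (Section 6.1).
2. **Decompose.** Every such monoid is covered by a regular expression of bounded size in which each iteration is governed by one connected group (Section 5.2). There are finitely many such expressions, and we try them all.
3. **Close.** A connected group is described by finitely many parameters and a torus (Section 5.1). Only the torus causes unbounded degrees. We handle all tori at once by studying divisors of functions of the parameters (Section 4.2).
4. **Make monotone.** We adjust the results along an enumeration of programs (Section 6.2).

## 3 Background

Throughout, $k=\overline{\mathbb Q}$ and $\mathbb G^s=(k^\times)^s$. A bar denotes Zariski closure, and $V(I)$ is the zero set of an ideal $I$ over $k$. For relations, $\rho\,;\rho'$ means $\rho$ followed by $\rho'$.

### 3.1 Programs and Analyses

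Let $X$ be a set of $n$ variables. A **transition ideal** is an ideal of $\mathbb Q[X,X']$. A **program** $P$ consists of locations $1,\dots,m$, a precondition ideal $\mathrm{Pre}\subseteq\mathbb Q[X]$, and a transition ideal $T_{pq}$ for each pair of locations. It has a step $(p,x)\to(q,x')$ whenever $(x,x')\in V(T_{pq})$. Put
$$\mathrm{Reach}_q(P,x)=\{x':(1,x)\to^*(q,x')\}.$$

The ideal $\mathrm{Inv}_q(P)\subseteq\mathbb Q[X,X']$ consists of the polynomials that vanish at $(x,x')$ whenever $x\in V(\mathrm{Pre})$ and $x'\in\mathrm{Reach}_q(P,x)$. By the Nullstellensatz, they also vanish on all complex runs, and hence on real and integer runs. Dropping the index $q$ denotes a tuple of ideals. Operations on tuples are componentwise.

For programs with the same variables and locations, write $P\preceq P'$ if $V(\mathrm{Pre})\subseteq V(\mathrm{Pre}')$ and $V(T_{pq})\subseteq V(T'_{pq})$ for all $p,q$. This relation is decidable. An **analysis** $\mathcal A$ maps programs to tuples of ideals. It is

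- **sound** if always $\mathcal A(P)\subseteq\mathrm{Inv}(P)$;
- **monotone** if $P\preceq P'$ implies $\mathcal A(P)\supseteq\mathcal A(P')$;
- **complete** for $P$ if $\mathcal A(P)=\mathrm{Inv}(P)$.

Let $Y_1,Y_2,\dots$ be an ordered partition of the variables. A polynomial map $\phi$ over $\mathbb Q$ is **solvable** for this partition if the update of each variable in $Y_i$ is a linear form in $Y_i$ plus a polynomial in $Y_1\cup\dots\cup Y_{i-1}$. A **branch** is a set
$$\{(y,y'):y'-\phi(y)\in L\},$$
where $\phi$ is solvable and $L$ is a linear subspace defined over $\mathbb Q$. The subspace models nondeterministic assignments.

A program is **$d$-solvable** if every $V(T_{pq})$ is a finite union of branches, all for the same partition and with $\deg\phi\le d$. Affine programs are $1$-solvable.

A **$d$-abstraction** $\langle u,U\rangle$ of $P$ consists of

- a $d$-solvable program $U$ with the same locations and $n'\le\binom{n+d}{d}$ variables, and
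- polynomial maps $u_q:k^n\to k^{n'}$ over $\mathbb Q$ of degree at most $d$,

such that every step $(p,x)\to(q,x')$ of $P$ gives a step $(p,u_p(x))\to(q,u_q(x'))$ of $U$. At location $q$, it yields the ideal of rational polynomials that vanish on
$$\bigl\{(x,x'):x\in V(\mathrm{Pre}),\ u_q(x')\in\overline{\mathrm{Reach}_q(U,u_1(x))}\bigr\}.\tag{1}$$
Let $\mathrm{Abs}^d_q(P)$ be the sum of these ideals over all $d$-abstractions of $P$.

### 3.2 Constructible Sets

Constructible sets are the sets definable by first-order formulas over $k$, and we represent them by formulas. Closures, irreducible decompositions, fibre dimensions, normalizations and divisors of rational functions are computable. A constructible function on an irreducible set agrees with a rational map on a dense open subset. Irreducible sets are nonempty by convention.

An arbitrary set is **generic on** an irreducible constructible set $W$ if it contains a dense open subset of $\overline W$. Either a constructible set or its complement is generic on $W$. We use three further facts.

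**(F1)** Let $\Theta$ and $W$ be irreducible, and let $R\subseteq\Theta\times W$ be constructible. Suppose that each $w\in W$ satisfies $(\theta,w)\in R$ for generic $\theta$. Then $R$ is dense, so it is generic on $\Theta\times W$. Hence we can compute a dense open set of $\theta$ for which the fibre $R_\theta$ is generic on $W$.

**(F2)** A constructible family of subgroups of $\mathbb G^s$ has finitely many distinct members, and they can be listed. Indeed, constructible subgroups are closed, and a torus has countably many closed subgroups. Each occurs for a constructible set of parameters. Since $\mathbb C$ is uncountable, finitely many of these sets cover all parameters. We find them by enumeration, testing a first-order sentence each time.

**(F3)** The closure of a finitely generated subgroup of $\mathbb G^s$ is computable, because multiplicative relations among algebraic numbers are computable [Ge 1993].

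### 3.3 Groups and Factorization Forests

**(F4)** A nonempty closed subsemigroup of $\mathrm{GL}_r(k)$ is a group. A subgroup generated by irreducible constructible sets containing $1$ is closed and connected. It is a product of at most $2r^2$ of these sets and their inverses [Borel 1991, I.2.2].

**(F5)** Let $\eta:\Sigma^+\to\mathcal R$ be a morphism to a finite semigroup. Every word has a factorization tree of height at most $9|\mathcal R|$ of the following kind. The leaves are letters, and each inner node either has two children or has children that all map to the same idempotent [Simon 1990].

**Lemma 3.1.** *Let $\hat G\le\mathrm{GL}_r(k)$ be a closed group in which rational matrices are dense, and let $G$ be its identity component. Then $[\hat G:G]$ is bounded by a computable function of $r$.*

*Proof.* Every coset of $G$ contains a rational matrix $g$. Its eigenvalues generate a field of degree at most $r!$. The orders of the roots of unity in such fields divide a computable number $\epsilon$. The eigenvalues of $g^\epsilon$ therefore generate a torsion-free group. So the closure of $\langle g^\epsilon\rangle$ in $\mathrm{GL}_r$ is connected, and $g^\epsilon\in G$.

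Some finite subgroup of $\hat G$ meets every coset of $G$ [Borel and Serre 1964, Lemme 5.11]. By Jordan's theorem, it has an abelian subgroup whose index is at most a computable number $j(r)$. That subgroup is diagonalizable, so it has $r$ generators. Hence $[\hat G:G]\le j(r)\epsilon^r$. ∎

## 4 Separators

This section introduces a way to compute with a relation and infinitely many over-approximations of it.

### 4.1 Union and Composition

**Definition 4.1.** Let $\rho$ and $B_e$ ($e\in I$) be arbitrary subsets of an affine space. A **separator** for $(\rho,(B_e))$ is an algorithm that maps each constructible set $C$ to finitely many irreducible constructible sets $W_j\subseteq C$ such that

- **(S1)** $\rho\cap C\subseteq\bigcup_jW_j$, and
- **(S2)** every $B_e$ is generic on every $W_j$.

A separator need not decide $\rho$, and the family need not be given effectively. It remains a separator if $\rho$ is made smaller or the sets $B_e$ are made larger.

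On an irreducible set $C$, a separator does one of two things. If some $W_j$ is dense in $C$, it **accepts**: every $B_e$ is generic on $C$. Otherwise it **shrinks** $C$: it finds a constructible subset of smaller dimension that contains $\rho\cap C$. Conversely, an algorithm that accepts or shrinks every irreducible set gives a separator, by recursion on dimension.

**Lemma 4.2.** *The following separators can be constructed.*

1. *One for $(\rho,(B_e))$, if $\rho$ is a given constructible set contained in every $B_e$.*
2. *One for $(\rho,(B_e)_{e\in I\sqcup I'})$, from separators for the two subfamilies.*
3. *For binary relations, ones for $(\rho\cup\rho',(B_e\cup B'_e))$ and $(\rho\,;\rho',(B_e\,;B'_e))$, from separators for $(\rho,(B_e))$ and $(\rho',(B'_e))$.*

*Proof.* For (1), decompose $\rho\cap C$ into irreducible sets. For (2), accept if both separators accept, and shrink otherwise. For unions, concatenate the two answers.

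For composition, put $\tau=\{(x,y,z):(x,y)\in\rho,\ (y,z)\in\rho'\}$, and define $\tau_e$ in the same way from $B_e$ and $B'_e$. Given an irreducible set of triples, pass its projections to $(x,y)$ and $(y,z)$ to the two separators. If both accept, accept. If one shrinks, take the preimage of its answer, which is not dense. This gives a separator for $(\tau,(\tau_e))$.

Given a set $C$ of pairs, apply this separator to $\{(x,y,z):(x,z)\in C\}$ and project the answers to $(x,z)$. Property (S1) is clear. Property (S2) follows from Chevalley's theorem. ∎

In these constructions, termination and (S1) do not depend on (S2). Moreover, (S2) for an index $e$ uses only (S2) for the same index, in finitely many calls.

### 4.2 Kleene Closure

To iterate a relation, we need its over-approximations to have a common shape.

**Definition 4.3.** A **template** on $k^n$ consists of integers $h,s$, a constructible parameter set $\Theta$, and constructible families, indexed by $\theta\in\Theta$, of

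- functions $\delta_\theta:k^n\to\{0,\dots,h\}$;
- transitive relations $E_\theta$ that relate only points with the same value of $\delta_\theta$;
- maps $\kappa_\theta:E_\theta\to\mathbb G^s$ with $\kappa_\theta(x,z)=\kappa_\theta(x,y)\kappa_\theta(y,z)$ whenever $(x,y),(y,z)\in E_\theta$.

Put $D_\theta=\{(x,x'):\delta_\theta(x')<\delta_\theta(x)\}$. A relation $B$ and a preorder $Q$ **fit** the template if there are $\theta\in\Theta$ and a closed subgroup $H\le\mathbb G^s$ with
$$B\subseteq D_\theta\cup\kappa_\theta^{-1}(H)\qquad\text{and}\qquad B\cup\kappa_\theta^{-1}(H)\subseteq Q.\tag{2}$$

**Example 4.4.** On $k$, let $\delta$ be $0$ at the origin and $1$ elsewhere. Let $E$ relate points with equal $\delta$, and let $\kappa(x,x')=x'/x$, with $0/0=1$. For every $j\ge1$, the relation $B=Q=\{(x,x'):(x')^j=x^j\}$ fits. Thus one template accommodates relations of unbounded degree.

**Theorem 4.5.** *Suppose that every pair $(B_e,Q_e)$ fits a given template. From a separator for $(\rho,(B_e))$ one can construct a separator for $(\rho^*,(Q_e))$.*

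*Proof.* For each $e$, fix $\theta(e)$ and $H_e$ satisfying (2). The algorithm does not use these choices.

*Reduction to generic parameters.* Let $\Theta'\subseteq\Theta$ be irreducible and locally closed. A *weak separator* over $\Theta'$ returns, with each answer, a dense open set $\Theta^\circ\subseteq\Theta'$. It satisfies (S1), and it satisfies (S2) for those $e$ with $\theta(e)\in\Theta^\circ$. By the remark after Lemma 4.2, weak separators are closed under union and composition.

It suffices to construct a weak separator for $(\rho^*,(Q_e))$ over each $\Theta'$. Indeed, given an irreducible set $C$, partition $\Theta$ into such sets and query each weak separator. If one shrinks $C$, we are done. Otherwise remove the returned open sets from $\Theta$, which lowers its dimension, and repeat. Accept when no parameters remain.

So assume that $\Theta$ is irreducible and locally closed, and consider only indices with $\theta(e)\in\Theta$. We may replace $\Theta$ by a dense open subset finitely many times.

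Let $D$ and $E$ be the sets of pairs that lie in $D_\theta$ and $E_\theta$, respectively, for generic $\theta$. They are constructible and computable, and $E$ is transitive. Let $K=k(\Theta)$. For $w\in E$, the function $\theta\mapsto\kappa_\theta(w)$ defines an element $\kappa(w)\in(K^\times)^s$. The map $\kappa$ is again multiplicative.

*Step 1: few steps leave $E$.* Apply the given separator to the complement of $D\cup E$. Suppose that it returns some set $W$. By (F1), after shrinking $\Theta$, the complement of $D_\theta\cup E_\theta$ is generic on $W$ for every $\theta$. Every $B_e$ is also generic on $W$, so (2) shows that no index has $\theta(e)\in\Theta$. In this case, decomposing the input into irreducible sets is a weak separator.

Otherwise $\rho\subseteq D\cup E$. A step in $D$ lowers the generic value of $\delta_\theta$, and a step in $E$ preserves it. With $\rho_0=\rho\cap E$, we get
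$$\rho^*\subseteq(\mathrm{Id}\cup\rho\cup\rho_0^+)^{2h+1}.$$
Each $Q_e$ is a preorder containing $B_e$. So it remains to construct a weak separator for $(\rho_0^+,(Q_e))$.

*Step 2: finitely many multipliers.* Partition $E$ into irreducible locally closed strata $C$, each with an open set $\Omega_C\subseteq\Theta\times C$ such that

- $\Omega_C$ projects onto $C$, and $w\in E_\theta$ for all $(\theta,w)\in\Omega_C$;
- on $\Omega_C$, the coordinates of $\kappa_\theta(w)$ are fixed quotients of polynomials with nonvanishing denominators.

Such a partition is computable. By (F1), any irreducible constructible subset of $E$ has a dense open part with these properties, and we recurse on the rest.

Apply the given separator to each stratum, and let $W_1,\dots,W_t$ be all the returned sets. They cover $\rho_0$. If $W_j$ comes from $C$, put $W_{j,\theta}=\{w\in W_j:(\theta,w)\in\Omega_C\}$. Choose $w_j\in W_j$, and shrink $\Theta$ so that $w_j\in W_{j,\theta}$ for all $j$ and $\theta$. Then $\gamma_j=\kappa(w_j)$ is a regular map $\Theta\to\mathbb G^s$.

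Let $\theta=\theta(e)$. The set $B_e\cap W_{j,\theta}$ is dense in $W_{j,\theta}$ and disjoint from $D_\theta$. By (2) and continuity,
$$\kappa_\theta(W_{j,\theta})\subseteq H_e,\qquad\text{and in particular}\quad\gamma_j(\theta)\in H_e.\tag{3}$$

For any $\theta$, let $T_\theta$ be the group generated by the sets $\gamma_j(\theta)^{-1}\kappa_\theta(W_{j,\theta})$. These sets are irreducible and contain $1$. By (F4), the groups $T_\theta$ form a constructible family of tori. By (F2), we can shrink $\Theta$ so that they all equal one known torus $T$. By (3), $T\subseteq H_e$ for every $e$.

Now replace $\mathbb G^s$ by the torus $\mathbb G^s/T$, and replace $\kappa_\theta$, $\gamma_j$ and $H_e$ by their images. This does not change $\kappa_\theta^{-1}(H_e)$. After the replacement, $\kappa(w)=\gamma_j$ for all $w\in W_j$. Therefore
$$\kappa(\rho_0^+)\subseteq\Gamma,\qquad\text{where }\Gamma=\langle\gamma_1,\dots,\gamma_t\rangle .$$
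By (3), $\gamma(\theta(e))\in H_e$ for all $\gamma\in\Gamma$ and all $e$.

*Step 3: finitely many divisors.* The formulas of Step 2 give a number $b$ such that, for *every* $w\in E$, each coordinate of $\kappa(w)$ is a quotient of polynomials in $\theta$ of degree at most $b$. This includes every $w\in\rho_0^+$, however long the corresponding run.

Let $c$ be the degree of the projective closure of $\Theta$, and let $\tilde\Theta$ be its normalization. A form of degree $b$ that is not identically zero on $\Theta$ cuts out an effective divisor of degree $bc$ on $\tilde\Theta$. So each coordinate of $\kappa(w)$ has order between $-bc$ and $bc$ along every prime divisor.

The divisors of the elements of $\Gamma$ form a computable lattice, supported on finitely many prime divisors. Only finitely many lattice points satisfy this bound. Choose a finite set $\Lambda\subseteq\Gamma$ containing a preimage of each.

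The elements of $\Gamma$ with zero divisor form the subgroup $\Gamma_0$ of constant maps. Integer linear algebra gives generators of $\Gamma_0$, and (F3) gives its closure $H_0$. Since $\Gamma_0\subseteq H_e$, we have $H_0\subseteq H_e$ for all $e$. For $\lambda\in\Lambda$, define the constructible set
$$R_\lambda=\{w\in E:\kappa_\theta(w)\in\lambda(\theta)H_0\text{ for generic }\theta\}.$$
We have shown that $\kappa(\rho_0^+)\subseteq\Lambda\Gamma_0$, so the sets $R_\lambda$ cover $\rho_0^+$.

On input $C$, the weak separator decomposes each $C\cap R_\lambda$ into irreducible sets $W$. By (F1), it computes a dense open set $\Theta^\circ$ such that $\kappa_\theta^{-1}(\lambda(\theta)H_0)$ is generic on each such $W$ for all $\theta\in\Theta^\circ$. If $\theta=\theta(e)$, then $\lambda(\theta)H_0\subseteq H_e$. So (2) shows that $Q_e$ is generic on $W$. ∎

## 5 Kleene Closure of Matrix Abstractions

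For a map $u:k^n\to k^N$ and a set $Z\subseteq k^{N\times N}$, define
$$[Z]_u=\{(x,x'):u(x')\in\overline{Z\,u(x)}\}.$$
By continuity, $[Z]_u\,;[Z']_u\subseteq[Z'Z]_u$. This section constructs separators against relations of this form. We first treat a special kind of semigroup, and then reduce to that case.

### 5.1 Blocks

A **block** is a set $Z=\overline{\mathcal U\mathcal N}\subseteq k^{N\times N}$ of the following form. For some $1\le r\le N$, the sets $\mathcal U\subseteq k^{N\times r}$ and $\mathcal N\subseteq k^{r\times N}$ are irreducible and closed, and some connected closed group $G\le\mathrm{GL}_r(k)$ satisfies
$$G\mathcal N\subseteq\mathcal N,\qquad\mathcal N\mathcal U\subseteq\overline G .$$
Here $\overline G$ is the closure in $k^{r\times r}$. For example, $\{0\}$ is a block, with $G=\mathrm{GL}_1$.

**Lemma 5.1.** *Given $n,N,\mu$, one can compute a template on $k^n$ with the following property. For every block $Z$ and every polynomial map $u:k^n\to k^N$ of degree at most $\mu$, there is a preorder $Q$ such that $([Z]_u,Q)$ fits the template and $Q\,;[Z]_u\subseteq[Z]_u$.*

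*Proof.* It suffices to treat $u=\mathrm{id}$ on $k^N$. For general $u$, pull everything back along $u$ and add its coefficients to the parameters. We may also fix $r$, since we can take the disjoint union of finitely many templates, padding $\kappa$ with ones. We first construct the data for one block, and then show that they belong to a fixed family.

Let $T$ be a maximal torus of $G$. After a change of basis in $k^r$, which does not affect $Z$, we may assume that $T$ is diagonal. Put
$$O(y)=\overline{\mathcal Ny},\qquad\delta(y)=\dim O(y),\qquad Q=\{(y,y'):O(y')\subseteq O(y)\}.$$
Each $O(y)$ is irreducible and $G$-stable. Since $\mathcal N\mathcal U\mathcal N\subseteq\mathcal N$, we have $[Z]\subseteq Q$. Since $\overline{Zy}=\overline{\mathcal U\,O(y)}$, we have $Q\,;[Z]\subseteq[Z]$.

*The function $\delta$.* In characteristic zero, $\delta(y)$ is the maximum of $\dim\bigl((T_M\mathcal N)y\bigr)$ over smooth points $M\in\mathcal N$, where $T_M\mathcal N$ is the tangent space. So for $j<r$, the set $\{\delta\le j\}$ is defined by minors of degree at most $N$ in $y$. By linear algebra, $\binom{2N}{N}$ of them suffice.

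*A representative point.* Let $\mathfrak g$ be the Lie algebra of $G$, so that $\dim Gz=\dim\mathfrak gz$. Put $c=\binom{N^2+N}{N}$. Choose $M_1,\dots,M_c\in\mathcal N$ so that every polynomial of degree at most $N$ that vanishes at these points vanishes on $\mathcal N$. Applying this to minors gives
$$\max_i\dim\mathfrak gM_iy=\max_{M\in\mathcal N}\dim\mathfrak gMy .$$
Let $v(y)=M_iy$ for the least $i$ that attains the maximum. Let $Y=\{y:\dim\mathfrak gv(y)=\delta(y)\}$.

If $y\in Y$, then $O(y)=\overline{Gv(y)}$. Conversely, suppose that $O(y)$ is the closure of a $G$-orbit. That orbit is open in $O(y)$, so it meets $\mathcal Ny$, and hence $y\in Y$. Define
$$R=\{(y,y')\in Y^2:v(y')\in Gv(y)\}\subseteq Q .$$

We claim that every $(y,y')\in[Z]$ either lowers $\delta$ or lies in $R$. Suppose that $\delta(y')\ge\delta(y)$. Then $O(y')=O(y)$. The open set $\{\delta\ge\delta(y)\}$ meets $\overline{\mathcal U\mathcal Ny}$, so it contains a point $z=M'My$ with $M'\in\mathcal U$ and $M\in\mathcal N$. Now
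$$O(z)\subseteq\overline{GMy}\subseteq O(y),$$
and the dimensions force equality. Thus $O(y)=O(y')$ is an orbit closure, and both $v(y)$ and $v(y')$ lie in its open orbit. This proves the claim.

*The map $\kappa$.* Let $G^u$ be the normal subgroup generated by the unipotent elements of $G$. By (F4), it is a product of $2r^2$ groups $\exp(k\,\mathfrak n)$ with $\mathfrak n$ nilpotent. The quotient $G/G^u$ is connected and has no nontrivial unipotent elements. So it is a torus, and $G=G^uT$.

Let $\tilde T\supseteq T$ be the group of invertible diagonal matrices that normalize $G^u$. It acts on the set of $G^u$-orbits. Let $K_z\le\tilde T$ be the stabilizer of $G^uz$. Since $\tilde T$ is abelian, stabilizers are constant along its orbits. Define
$$E=\{(y,y')\in Y^2:\delta(y)=\delta(y'),\ G^uv(y')=t\,G^uv(y)\text{ for some }t\in\tilde T\}.$$
For $(y,y')\in E$, the element $t$ is unique modulo $K_{v(y)}$. The pair lies in $R$ exactly when $t\in TK_{v(y)}$.

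Consider all tuples of $2r^2$ nilpotent matrices whose one-parameter groups multiply to a group, together with all $z\in k^r$. The resulting groups $K_z$ form a constructible family. By (F2), we can list its distinct members $K^{(1)},\dots,K^{(a)}$. Choose homomorphisms $\psi_i:\mathbb G^r\to\mathbb G^r$ with kernel $K^{(i)}$.

Define $\kappa(y,y')\in(\mathbb G^r)^a$ to be $\psi_i(t)$ in the position $i$ with $K^{(i)}=K_{v(y)}$, and $1$ in the other positions. With $H=\prod_i\psi_i(T)$, we have $\kappa^{-1}(H)=R$. This proves (2).

*The parameters.* The data $(\delta,E,\kappa)$ are given by fixed formulas in the following parameters:

- the polynomials defining the sets $\{\delta\le j\}$;
- $r^2$ matrices spanning $\mathfrak g$;
- the matrices $M_1,\dots,M_c$;
- the $2r^2$ nilpotent matrices.

Let $\Theta$ consist of all parameter values for which the one-parameter groups multiply to a group. For arbitrary values, let $\delta(y)$ be the least $j<r$ whose polynomials vanish at $y$, or $r$ if there is none. Transitivity of $E$ and multiplicativity of $\kappa$ use only the action of the abelian group $\tilde T$. They therefore hold throughout $\Theta$. ∎

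**Corollary 5.2.** *Suppose that each $Z_e\subseteq k^{N\times N}$ is a block and each $u_e$ is a polynomial map of degree at most $\mu$. From $N$, $\mu$ and a separator for $(\rho,([Z_e]_{u_e}))$, one can construct a separator for $(\rho^+,([Z_e]_{u_e}))$.*

*Proof.* Lemma 5.1 and Theorem 4.5 give a separator for $(\rho^*,(Q_e))$. Now use $\rho^+=\rho^*;\rho$ and Lemma 4.2. ∎

### 5.2 Expressions of Bounded Size

Fix a closed monoid $S\subseteq k^{N\times N}$. A **piece** is an irreducible closed subset of $S$ in which rational matrices are dense. The closure of a product of pieces is a piece. Suppose that each letter $a$ of a finite alphabet $\Sigma$ is assigned a piece $A_a$.

An **expression** is built from $\emptyset$ and letters by union, concatenation and $(-)^+$. A **labelling** assigns a closed set $Z_t\subseteq S$ to each node $t$ of an expression, subject to these rules:

| Node $t$ | Requirement |
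|---|---|
| $a$ | $A_a\subseteq Z_t$ |
| $t_1\cup t_2$ | $Z_{t_1}\cup Z_{t_2}\subseteq Z_t$ |
| $t_1t_2$ | $Z_{t_2}Z_{t_1}\subseteq Z_t$ |
| $t_1^+$ | $Z_{t_1}\subseteq Z_t$, and $Z_t$ is a block |

The next proof adapts the induction on rank of Hrushovski et al. [2018]. We need a bound that does not depend on the pieces.

**Lemma 5.3.** *Some expression with language $\Sigma^+$ has a labelling and has size bounded by a computable function of $N$ and $|\Sigma|$.*

*Proof.* In this proof, "bounded" means computably bounded in $N$ and $|\Sigma|$. We induct on an upper bound $r\le N$ for the ranks of the matrices in the pieces $A_a$. If $\Sigma$ is empty, use $\emptyset$. If $r=0$, label every node of $(\bigcup_aa)^+$ by $\{0\}$.

Let $r\ge1$. Draw an edge $a\to b$ if $A_bA_a$ contains a matrix of rank $r$. A *path* is a nonempty word whose consecutive letters are joined by edges.

**Claim.** The paths are covered by boundedly many labelled expressions $t$ of bounded size, each with the following property. For some letter $a$, all words of $t$ end in $a$, and $Z_t$ is a piece contained in $\overline{A_a\,k^{N\times N}}$.

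Assume the claim. For each such $t$ and each $b$ with $a\not\to b$, label the concatenation $tb$ by $\overline{A_bZ_t}$. This is a piece whose matrices have rank less than $r$. Treat these expressions as new letters, apply the induction hypothesis, and substitute back. Call the result $t'$, and let $t''$ be the union of the expressions in the claim.

Reading a word from the left, cut it after each letter that fails to extend the current path. This shows that $t'\cup t''\cup t't''$ has language $\Sigma^+$. Label the remaining nodes by $S$.

It remains to prove the claim. A path is a concatenation of at most $|\Sigma|$ paths that each stay inside one strongly connected component. Concatenation preserves the property in the claim, so it suffices to treat one component $\mathcal C$. If $\mathcal C$ has no edge, its only path is a single letter. Assume that it has an edge.

*The group of the component.* We use a fact from linear algebra. If each matrix in a sequence has rank $r$, and so does each product of two consecutive ones, then the whole product has rank $r$.

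Fix $c\in\mathcal C$. For each $a\in\mathcal C$, choose a path $c\cdots a\cdots c$ with $a$ in an interior position. Assign one variable matrix to the ends of all these paths, and a separate one to each interior position. Each variable ranges over the piece of its letter. Requiring a consecutive product to have rank $r$ is a nonempty open condition, so some rational assignment meets all the requirements.

We obtain a rational matrix $M_0\in A_c$ of rank $r$ and rational matrices $R_a,R'_a\in S$ such that $M_0R'_aMR_aM_0$ has rank $r$ for generic $M\in A_a$. Write $M_0=JL$ with $J\in\mathbb Q^{N\times r}$ and $L\in\mathbb Q^{r\times N}$.

The invertible matrices $LMJ$, for rational $M\in S$, form a semigroup. Let $\hat G$ be its closure in $\mathrm{GL}_r$. This is a group by (F4), and $J\hat GL\subseteq S$. Its identity component $G$ has bounded index by Lemma 3.1.

For $M\in A_a$, put
$$g_a(M)=LR'_aMR_aJ,\qquad\alpha_a(M)=MR_aJ,\qquad\beta_a(M)=g_a(M)^{-1}LR'_aM .$$
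The last map is defined on the dense open set $A_a^\circ$ where $g_a(M)$ is invertible. On this set $g_a(M)\in\hat G$, by density of rational points. A rank factorization of $M\in A_a^\circ$ shows that
$$M=\alpha_a(M)\beta_a(M).\tag{4}$$

Let $a\to b$ be an edge of $\mathcal C$. The pairs $(M',M)\in A_b^\circ\times A_a^\circ$ for which $M'M$ has rank $r$ form a dense open set. By (4), $\beta_b(M')\alpha_a(M)$ is invertible on this set. It lies in $\hat G$ for rational pairs, and hence for all pairs in the set. By irreducibility, it lies in one coset $\omega_{ab}$ of $G$. Therefore
$$\beta_b(A_b^\circ)\,\alpha_a(A_a)\subseteq\overline{\omega_{ab}} .\tag{5}$$

*A finite semigroup.* Let $\mathcal R$ consist of a zero and all triples $(a,\xi,b)\in\mathcal C\times(\hat G/G)\times\mathcal C$. Define
$$(a,\xi,b)(a',\xi',b')=(a,\ \xi'\omega_{ba'}\xi,\ b')$$
if $b\to a'$, and let the product be zero otherwise. This is a Rees matrix semigroup of bounded size. Define a morphism by $\eta(a)=(a,G,a)$. Paths in $\mathcal C$ have nonzero image. Put
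$$Z(a,\xi,b)=\overline{\alpha_b(A_b)\,\xi\,\beta_a(A_a^\circ)} .$$

This set lies in $S$ because $J\hat GL\subseteq S$. It is a piece, since rational points are dense in each coset $\xi$. It lies in $\overline{A_b\,k^{N\times N}}$. By (4), $A_a\subseteq Z(\eta(a))$. By (5), $Z(\sigma')Z(\sigma)\subseteq Z(\sigma\sigma')$ whenever $\sigma\sigma'\ne0$.

If $(a,\xi,b)$ is idempotent, then $b\to a$ and $\xi\omega_{ba}=G$. Take $\mathcal U=\overline{\alpha_b(A_b)}$ and $\mathcal N=\overline{\xi\beta_a(A_a^\circ)}$. Then $G\mathcal N\subseteq\mathcal N$, and (5) gives $\mathcal N\mathcal U\subseteq\overline G$. So $Z(a,\xi,b)$ is a block.

*The expressions.* For nonzero $\sigma\in\mathcal R$, let $t_{\sigma,0}$ be the union of the letters with image $\sigma$. Let
$$t_{\sigma,j+1}=t_{\sigma,j}\ \cup\bigcup_{\sigma_1\sigma_2=\sigma}t_{\sigma_1,j}\,t_{\sigma_2,j}\ \cup\ t_{\sigma,j}^+ ,$$
where the last term is present only if $\sigma$ is idempotent. Label the nodes of $t_{\sigma,0}$, and the new nodes of $t_{\sigma,j+1}$, by $Z(\sigma)$. The properties above show that this is a labelling. All words of $t_{\sigma,j}$ have image $\sigma$, so they have the same last letter. By (F5), the expressions $t_{\sigma,9|\mathcal R|}$ cover all paths in $\mathcal C$. This proves the claim. ∎

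### 5.3 All Abstractions at Once

**Theorem 5.4.** *Let $F_a$ ($a\in\Sigma$) be finitely many constructible relations on $k^n$, with union $F$, and let $N,\mu$ be given. Let $I$ be the set of all pairs $(u,S)$ such that*

- *$u:k^n\to k^N$ is a polynomial map of degree at most $\mu$, and*
- *$S\subseteq k^{N\times N}$ is a closed monoid with pieces $A_a$ satisfying $F_a\subseteq[A_a]_u$ for all $a$.*

*Then one can construct a separator for $(F^*,([S]_u)_{(u,S)\in I})$.*

*Proof.* List the finitely many expressions with language $\Sigma^+$ that are within the size bound of Lemma 5.3. Fix one of them. As indices, take all members of $I$ together with a choice of pieces and a labelling of this expression. This index set may be empty.

For a node $t$, let $\rho_t$ be the relation obtained by interpreting each letter $a$ as $F_a$. We construct a separator for $(\rho_t,([Z_t]_u))$ by induction on $t$. Lemma 4.2 handles leaves, unions and concatenations, and Corollary 5.2 handles iteration. At the root, $\rho_t=F^+$ and $Z_t\subseteq S$.

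By Lemma 5.3, every member of $I$ occurs for some listed expression. Merge the separators by Lemma 4.2(2), and take the union with the identity relation. ∎

## 6 Monotone Summarization

We now return to programs. Fix $d\ge1$.

### 6.1 Matching Every Abstraction

**Theorem 6.1.** *Given a program $P$, one can compute a tuple of ideals $\mathcal J(P)$ with*
$$\mathrm{Abs}^d(P)\subseteq\mathcal J(P)\subseteq\mathrm{Inv}(P).$$

*Proof.* View a configuration $(q,x)$ as a point of $k^{1+n}$. Take one letter $a$ for each irreducible component of each $V(T_{pq})$, and let $F_a$ be the corresponding set of steps. Put
$$n_0=\tbinom{n+d}{d},\qquad w=d^{\,n_0},\qquad N_0=\tbinom{n_0+w}{w},\qquad N=mN_0,\qquad\mu=m+dw .$$
Apply the separator of Theorem 5.4 to $(\{1\}\times V(\mathrm{Pre}))\times(\{q\}\times k^n)$. Let $\mathcal J_q(P)$ be the ideal of polynomials in $\mathbb Q[X,X']$ that vanish on the returned sets. By (S1), $\mathcal J_q(P)\subseteq\mathrm{Inv}_q(P)$.

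Now let $\langle u,U\rangle$ be a $d$-abstraction, with partition $Y_1,Y_2,\dots$. Give the variables in $Y_i$ weight $d^{i-1}$. Let $\nu(y)\in k^{N_0}$ list the monomials of weight at most $w$, padded with zeros. These include $1$ and all the variables.

For a branch $(\phi,L)$ and $c\in L$, substituting $\phi(y)+c$ for $y$ does not increase weight. Hence
$$\nu(\phi(y)+c)=M_c\,\nu(y)$$
for a matrix $M_c$ whose entries are rational polynomials in $c$.

Branches are closed. So the component of $V(T_{pq})$ named by a letter $a$ is mapped by $(u_p,u_q)$ into a single branch $(\phi,L)$ of $U$ from $p$ to $q$. With $\mathbf e_1,\dots,\mathbf e_m$ the standard basis of $k^m$, define
$$\hat u(q,x)=\mathbf e_q\otimes\nu(u_q(x)),\qquad A_a=\overline{\{\mathbf e_q\mathbf e_p^{\mathsf T}\otimes M_c:c\in L\}} .$$
By interpolation in $q$, the map $\hat u$ extends to a polynomial map of degree at most $\mu$. Let $S$ be the closed monoid generated by the sets $A_a$. They are pieces, and $F_a\subseteq[A_a]_{\hat u}$. Thus $(\hat u,S)\in I$.

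By construction,
$$\overline{S\,\hat u(1,x)}\subseteq\{0\}\cup\bigcup_p\mathbf e_p\otimes\overline{\nu(\mathrm{Reach}_p(U,u_1(x)))} .$$
If $\hat u(q,x')$ lies in this set, it lies in the term $p=q$, because $\nu$ has a coordinate equal to $1$. Projecting to the coordinates of the variables gives $u_q(x')\in\overline{\mathrm{Reach}_q(U,u_1(x))}$.

By (S2), the set (1) is therefore generic on each returned set. Every rational polynomial that vanishes on (1) belongs to $\mathcal J_q(P)$. ∎

### 6.2 Monotonicity

The map $\mathcal J$ depends on choices and need not be monotone. However, its lower and upper bounds are monotone, and this is enough.

**Theorem 6.2.** *There is a computable, sound and monotone analysis $\mathcal A^d$ with $\mathrm{Abs}^d(P)\subseteq\mathcal A^d(P)$ for every program $P$. It is complete for every $d$-solvable program.*

*Proof.* If $P\preceq P'$, then $\mathrm{Inv}(P)\supseteq\mathrm{Inv}(P')$. Every abstraction of $P'$ is an abstraction of $P$, so also $\mathrm{Abs}^d(P)\supseteq\mathrm{Abs}^d(P')$.

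For fixed $n$ and $m$, enumerate all finite descriptions of programs as $P_1,P_2,\dots$. Define recursively
$$\mathcal A^d(P_i)=\Bigl(\mathcal J(P_i)\cap\bigcap_{j<i,\ P_j\preceq P_i}\mathcal A^d(P_j)\Bigr)+\sum_{l<i,\ P_i\preceq P_l}\mathcal A^d(P_l).$$
This is computable because $\preceq$ is decidable. We check the three properties by induction on $i$.

*Soundness.* The first summand lies in $\mathcal J(P_i)\subseteq\mathrm{Inv}(P_i)$. Each other summand lies in $\mathrm{Inv}(P_l)\subseteq\mathrm{Inv}(P_i)$.

*Lower bound.* We have $\mathrm{Abs}^d(P_i)\subseteq\mathcal J(P_i)$. If $j<i$ and $P_j\preceq P_i$, then $\mathrm{Abs}^d(P_i)\subseteq\mathrm{Abs}^d(P_j)\subseteq\mathcal A^d(P_j)$. So the first summand contains $\mathrm{Abs}^d(P_i)$.

*Monotonicity.* If $l<i$ and $P_i\preceq P_l$, then $\mathcal A^d(P_l)$ is one of the summands. Now let $j<i$ and $P_j\preceq P_i$. The first summand lies in $\mathcal A^d(P_j)$. So does every other summand, by induction, since $P_j\preceq P_i\preceq P_l$.

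Finally, let $P$ be $d$-solvable. Then $\langle\mathrm{id},P\rangle$ is a $d$-abstraction of $P$. Every polynomial in $\mathrm{Inv}_q(P)$ vanishes on the corresponding set (1), by continuity in $x'$. Hence $\mathrm{Inv}(P)\subseteq\mathrm{Abs}^d(P)\subseteq\mathcal A^d(P)$. ∎

This proves Theorem 1.1.

### 6.3 A Loop Summarization Operator

Cyphert and Kincaid work with transition formulas $F$ modulo the theory LIRR. The ideal $\mathbf I(F)$ of polynomial equations entailed by $F$ in that theory is computable [Kincaid et al. 2023]. Their summary $F^\circledast$ is sound and monotone modulo LIRR [Cyphert and Kincaid 2024, Section 6].

Let $P_F$ be the program with one location, transition ideal $\mathbf I(F)$, and $\mathrm{Pre}=0$. Define $F^{\circledast d}$ as the conjunction of $F^\circledast$ with the equations of $\mathcal A^d(P_F)$.

**Corollary 6.3.** *The operator $F\mapsto F^{\circledast d}$ is computable, sound in the standard model, and monotone modulo LIRR. It always entails $F^\circledast$, and is sometimes strictly stronger. If $F$ is a disjunction of branches of degree at most $d$ for a common partition, it entails every polynomial invariant of the loop.*

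*Proof.* Every standard run of $F$ is a complex run of $P_F$, which gives soundness. If $F$ entails $G$ modulo LIRR, then $\mathbf I(F)\supseteq\mathbf I(G)$. So $P_F\preceq P_G$, and monotonicity follows from Theorem 6.2.

If $F$ is a disjunction of branches, then $V(\mathbf I(F))$ is their union, so $P_F$ is $d$-solvable. The loop of Section 2 shows strictness. ∎

This operator can replace $(-)^\circledast$ in a bottom-up algebraic analysis, which then remains monotone. Completeness for nested loops is claimed only for $\mathcal A^d$ applied to the whole program.

### 6.4 The Role of the Degree Bound

An analysis that works for all $d$ at once would solve a summation problem for arbitrary polynomial recurrences. We know of no algorithm for that problem. Chen et al. [2024] give partial results on its rational analogue.

**Proposition 6.4.** *Suppose that one computable, sound and monotone analysis is complete for all one-location $d$-solvable programs, for every $d$. Then the following is decidable. Given a polynomial map $f$ with integer coefficients, a point $a\in\mathbb Z^n$ promised to have a Zariski-dense orbit, and $g\in\mathbb Q[x]$, is there $h\in\mathbb Q[x]$ with $h\circ f-h=g$?*

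*Proof.* Consider the loop with variables $x,y\in k^n$ and $z\in k$, started at $(a,0,0)$. One branch assigns an arbitrary value to $y$. The other has guard $y=f(x)$ and performs $(x,z):=(y,\ z+g(x))$.

Suppose that $h$ exists. On its guard, the second branch agrees with the solvable update $(x,z):=(y,\ z+h(y)-h(x))$. The resulting unguarded loop has the invariant $z'-h(x')+h(a)$. By completeness and monotonicity, the analysis reports it for the original loop.

Conversely, suppose that the output contains $z'-h(x')$ for some polynomial $h$. By soundness, $h\circ f-h=g$ on the orbit of $a$, and hence everywhere. A Gröbner basis for an elimination order decides whether the output contains a polynomial of this form. ∎

## 7 Related Work

**Monotone program analysis.** The closest work is that of Cyphert and Kincaid [2024], from which we take the setting and the question. Silverman and Kincaid [2019] compute best multi-path abstractions whose updates are translations and resets. Kincaid and Zhu [2026] give a general recipe for lifting analyses of restricted models to general programs. They also treat changes of variables, which we do not. These methods extract one model and analyze it, whereas ours matches an infinite family of models without extracting any. To our knowledge, no earlier monotone analysis of guarded programs is complete for all multi-path affine loops.

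**Complete polynomial invariant generation.** Hrushovski et al. [2018] compute all polynomial invariants of affine programs, building on Derksen et al. [2005]. Their result on affine programs is the special case of Theorem 6.1 in which $P$ is itself affine. We reuse their encoding of locations by block matrices and their induction on rank. The linearization of solvable maps is due to de Oliveira et al. [2016].

Rodríguez-Carbonell and Kapur [2007], Kovács [2008] and Humenberger et al. [2018] treat classes of unguarded loops with no bound on the degree of the updates. The last of these also allows hypergeometric updates. Those classes are not contained in ours, and the methods give no monotonicity guarantee for guarded programs.

**Structure of matrix groups and monoids.** The principle that a connected group has bounded complexity apart from a torus comes from Hrushovski [2002]; see also Amzallag et al. [2018]. Lemma 5.1 applies it to the orbits of blocks. Nosan et al. [2021] bound the degree of the closure of a rational matrix group, and show that any such bound must depend on the height of the generators. Such bounds therefore do not cover an infinite family of abstractions. Factorization forests have been applied to Zariski closures of matrix sets by Ait El Manssour et al. [2025].
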